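# A Short Proof of the Data-Dependent Bound for Imbalanced Learning via a Single Martingale

Claude

*Autonomous unpublished manuscript*

**Abstract.** In imbalanced learning, a model is trained on skewed data and judged by its balanced risk. Wang et al. bound this risk using one Lipschitz constant per class. Their proof relies on the Rademacher generalization theorem and the contraction lemma, and hence on a ghost sample, two concentration arguments, and a separate induction over the sample. We show that one telescoping sum can replace these stages. At each training point, we split a supremum into two halves. The sum of the halves is controlled by the local Lipschitz constant, and the second half supplies a bounded martingale difference. The Azuma–Hoeffding inequality, the only result quoted in the proof, then gives the full theorem with explicit constants.

## 1 Introduction

Real training sets often contain a few large classes and many small ones, although the resulting classifier is expected to serve all classes equally. A common remedy is to let the loss depend on the class, through re-weighting or logit-adjustment. To analyze such losses, Wang et al. [1], [2] assign a Lipschitz constant $\mu_y$ to each class $y$. Their main theorem [1, Thm.1] states that, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies

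$$
\mathcal R^L_{\rm bal}(f)\precsim \Phi(L,\delta)+\frac{\hat{\mathfrak C}_{\mathcal S}(\mathcal F)}{C\pi_C}\sum_{y=1}^C\mu_y\sqrt{\pi_y}. \tag{1}
$$

Here $\Phi$ collects the training risk and a confidence term, $\hat{\mathfrak C}_{\mathcal S}$ is the empirical complexity, $\pi_y$ is the class ratio, and $\precsim$ hides a constant factor.

The proof in [1] passes from the balanced risk to the imbalanced risk, then to the complexity of the loss class, and finally to that of $\mathcal F$. Neither intermediate quantity appears in Eq.(1). This suggests a question: *can the generalization gap be compared with the complexity of $\mathcal F$ directly?* We show that it can, one training point at a time. Tab.1 lists the stages that disappear.

**Table 1.** The two proofs of Eq.(1), with the results quoted in [1] unfolded.

| Ingredient | Wang et al. [1] | Thm.1 below |
|---|---|---|
| Imbalanced population risk | ✓ | ✗ |
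| Ghost sample and sign exchange | ✓ | ✗ |
| Complexity of the loss class | ✓ | ✗ |
| Concentration | twice, with a union bound | once |
| Contraction | a separate induction | only its one-summand step |

The contributions are as follows:

- **Direct argument.** A four-line estimate, Eq.(7), dominates the uniform generalization gap by a single martingale.
- **Full strength.** We obtain Eq.(1) with coefficient $1$ on $\Phi$ and an explicit constant on the complexity term.
- **Weaker hypotheses.** Two supplements, which the main proof does not use, allow sample-dependent Lipschitz constants and a one-sided complexity assumption.

## 2 Related Work

### 2.1 Generalization in Imbalanced Learning

**Class-wise analysis** bounds the risk of each class separately and takes a union bound, as in Cao et al. [3]. We share its treatment of the class sizes as fixed. **Class-sensitive analysis** treats the whole sample at once and keeps class-dependent constants in the complexity term. This includes Eq.(1) and the margin bounds of Cortes et al. [4], [5]. These works build on the classical Rademacher theory [6].

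### 2.2 Contraction and Martingale Methods

**Contraction inequalities** remove a Lipschitz loss from a Rademacher average [7]. Meir and Zhang [8] gave a simple proof that changes one summand at a time, and Maurer [9] extended it to vector-valued scores. Our Lem.2 is their one-summand step, which we reprove.

**Online-learning reductions** bound a deviation by a regret term plus a martingale [10], [11]. Our potential, which combines the observed past with a randomly signed future, is a relaxation in the sense of Rakhlin, Shamir, and Sridharan [12]. Splitting a supremum in two is also familiar from the sequential symmetrization used in that literature. Our observation is that the split can be made before any symmetrization. The two halves then form exactly the left side of the Meir–Zhang step, and one of them is the required martingale increment after centering.

## 3 Preliminary

We use the notation of [1]. The training set $\mathcal S=\{(\boldsymbol x_n,y_n)\}_{n=1}^N$ is drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\{1,\dots,C\}$. Class $y$ has conditional distribution $\mathcal D_y$, sample $\mathcal S_y$, size $N_y$, and ratio $\pi_y:=N_y/N$. The smallest ratio is denoted by $\pi_C$. If $\pi_C=0$, all bounds are read as $+\infty$.

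Let $\mathcal F$ be a set of score functions $f:\mathcal X\to\mathbb R^C$, taken countable only to make suprema measurable. For a loss $L$ with values in $[0,M]$, put

$$
\mathcal R_y^L(f):=\mathbb E_{\boldsymbol x\sim\mathcal D_y}L(f(\boldsymbol x),y),\qquad
\mathcal R^L_{\rm bal}(f):=\frac1C\sum_{y=1}^C\mathcal R^L_y(f),
$$

$$
\widehat{\mathcal R}^L(f):=\frac1N\sum_{n=1}^NL(f(\boldsymbol x_n),y_n),\qquad
\Phi(L,\delta):=\frac1{C\pi_C}\Bigg[\widehat{\mathcal R}^L(f)+3M\sqrt{\frac{\log(2/\delta)}{2N}}\Bigg].
$$

The empirical complexity is written out in [1] only for real-valued classes. For scores we use its standard vector form [9]. On a subsample $\mathcal T$,

$$
\hat{\mathfrak C}_{\mathcal T}(\mathcal F):=\frac1{|\mathcal T|}\,\mathbb E_{\boldsymbol\xi}\sup_{f\in\mathcal F}\sum_{n\in\mathcal T}\langle\boldsymbol\xi_n,f(\boldsymbol x_n)\rangle,
$$

where the $\boldsymbol\xi_n$ are independent and uniform on $\{-1,1\}^C$. Fix $f_0\in\mathcal F$ and write $\bar f:=f-f_0$. Replacing $f$ by $\bar f$ does not change the complexity. Every supremum below is over $f\in\mathcal F$.

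**Definition 1** (Local Lipschitz Continuity [1]). The numbers $\mu_1,\dots,\mu_C\ge0$ are local Lipschitz constants of $L$ on $\mathcal S$ if, for each class $y$ and each $\boldsymbol x\in\mathcal S_y$,

$$
|L(f(\boldsymbol x),y)-L(f'(\boldsymbol x),y)|\le\mu_y\|f(\boldsymbol x)-f'(\boldsymbol x)\|_2\quad\text{for all }f,f'\in\mathcal F. \tag{2}
$$

**Assumption 1.** The complexity has order $1/\sqrt N$. That is, there are constants $a,b>0$ such that, almost surely,

- (i) $\hat{\mathfrak C}_{\mathcal T}(\mathcal F)\le b/\sqrt{|\mathcal T|}$ for every nonempty subsample $\mathcal T$ of $\mathcal S$;
- (ii) $\hat{\mathfrak C}_{\mathcal S}(\mathcal F)\ge a/\sqrt N$.

**Remark 1.** This spells out [1, Asm.4], written there as $\hat{\mathfrak C}_{\mathcal S}(\mathcal F)\sim\mathcal O(1/\sqrt N)$. That paper uses both directions of the rate to conclude

$$
\hat{\mathfrak C}_{\mathcal S_y}(\mathcal F)\precsim\hat{\mathfrak C}_{\mathcal S}(\mathcal F)/\sqrt{\pi_y}. \tag{3}
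$$

Sec.4.3 shows that Eq.(1) also holds if one assumes only Eq.(3), or only (i).

## 4 Generalization Analysis

Sec.4.1 reviews the existing proof. Sec.4.2 presents the new one, and Sec.4.3 applies it under weaker hypotheses.

### 4.1 Existing Generalization Analysis

Wang et al. first bound the balanced risk by $1/(C\pi_C)$ times the risk under $\mathcal D$. They then apply the Rademacher generalization theorem to the loss class, divide its complexity among the classes, contract each part, and use Eq.(3). This route has three drawbacks:

- **(L1)** Most of the work lies in the quoted results. The complexity of the loss class has to be introduced by symmetrization, concentrated around its mean, and then removed by contraction.
- **(L2)** The first step identifies the observed ratio $N_y/N$ with the probability of class $y$. Under i.i.d. sampling, these generally differ.
- **(L3)** The contraction lemma of [7] concerns real-valued functions. Vector-valued scores require a further result, such as [9].

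### 4.2 Martingale-Based Generalization Analysis

To avoid **(L2)**, we condition on the labels. The $N_y$ are then constants, and the inputs are independent with $\boldsymbol x_n\sim\mathcal D_{y_n}$. We quote one classical inequality.

**Lemma 1** (Azuma–Hoeffding; see [13, Appendix A]). *Let $d_1,\dots,d_N$ be martingale differences. Suppose that each $d_k$ lies in an interval of length $M$ determined by the past. Then, with probability at least $1-\delta$,*

$$
\sum_{k=1}^Nd_k\le M\sqrt{\tfrac N2\log(1/\delta)}.
$$

The Lipschitz condition enters only through the next inequality, which also resolves **(L3)**. It is proved in Appendix A.1.

**Lemma 2** (Two-Point Inequality, after [8], [9]). *Let $(\boldsymbol x,y)$ satisfy Eq.(2). Put $\ell(f):=L(f(\boldsymbol x),y)$ and $W(f):=4\mu_y\langle\boldsymbol\xi,\bar f(\boldsymbol x)\rangle$. Then every function $A:\mathcal F\to\mathbb R$ satisfies*

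$$
\sup(A/2+\ell)+\sup(A/2-\ell)\le\mathbb E_{\boldsymbol\xi}\sup(A+W).
$$

The following lemma replaces the stages in **(L1)**. It is proved in Appendix A.2.

**Lemma 3** (Martingale Domination). *Suppose that $\mu_1,\dots,\mu_C$ are almost surely local Lipschitz constants of $L$ and that Asm.1(i) holds. Given the labels, there are martingale differences $d_1,\dots,d_N$ as in Lem.1 such that, almost surely,*

$$
\Gamma:=\sup\Bigg[\sum_{y=1}^CN_y\mathcal R^L_y(f)-N\widehat{\mathcal R}^L(f)\Bigg]\le4b\sum_{y=1}^C\mu_y\sqrt{N_y}+\sum_{k=1}^Nd_k .
$$

Lem.1 and Lem.3 together give the main theorem, as detailed in Appendix A.3.

**Theorem 1** (Data-Dependent Bound [1], with Explicit Constants). *Suppose that $L$ takes values in $[0,M]$, that $\mu_1,\dots,\mu_C$ are almost surely its local Lipschitz constants, and that Asm.1 holds. Fix $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

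$$
\mathcal R^L_{\rm bal}(f)\le\Phi(L,\delta)+\frac{4b}{a}\cdot\frac{\hat{\mathfrak C}_{\mathcal S}(\mathcal F)}{C\pi_C}\sum_{y=1}^C\mu_y\sqrt{\pi_y}. \tag{4}
$$

**Remark 2.** The ratio $b/a$ is the constant hidden in Eq.(3), so the original proof incurs it too. Since we condition on the labels, the theorem also covers datasets whose class sizes are fixed in advance.

### 4.3 Application under Weaker Hypotheses

Def.1 involves only the training points, so one may wish to choose the $\mu_y$ after seeing $\mathcal S$. This requires bringing back the loss class and one more concentration step, though still no ghost sample. The proof is in Appendix B.1.

**Proposition 1** (Sample-Dependent Constants). *Let $L$ take values in $[0,M]$. With probability at least $1-\delta$, for all $f\in\mathcal F$ and all local Lipschitz constants valid on the observed sample,*

$$
\mathcal R^L_{\rm bal}(f)\le\Phi(L,\delta)+\frac4{C\pi_C}\sum_{y=1}^C\mu_y\pi_y\hat{\mathfrak C}_{\mathcal S_y}(\mathcal F). \tag{5}
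$$

*On this event, Eq.(1) holds whenever the observed sample satisfies Eq.(3).*

One may also read $\mathcal O(1/\sqrt N)$ as an upper bound only. Appendix B.2 shows that this suffices.

**Proposition 2** (One-Sided Rate). *If Asm.1(ii) is dropped from Thm.1, then Eq.(1) still holds with probability at least $1-\delta$. Its hidden constant depends only on $b$, $\mathcal F$, and $\mathcal D$.*

## 5 Conclusion and Future Work

The data-dependent bound for imbalanced learning follows from one telescoping sum and one application of the Azuma–Hoeffding inequality. Splitting the supremum in half lets a single estimate use the Lipschitz condition and produce the martingale.

As in Def.1, our constants $\mu_y$ are uniform over $\mathcal F$. The application to the Vector-Scaling loss in [1] uses constants that vary with $f$, which lie outside that definition and are not treated here. Adapting the potential to such constants is a natural next step.

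## Appendix A: Proofs of Generalization Analysis

### A.1 Proof of the Two-Point Inequality (Lem.2)

*Proof.* For a vector $\boldsymbol v$ of any dimension, $Z:=\langle\boldsymbol\xi,\boldsymbol v\rangle$ has $\mathbb EZ^2=\|\boldsymbol v\|_2^2$ and $\mathbb EZ^4\le3\|\boldsymbol v\|_2^4$. Hölder's inequality $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$ therefore gives the familiar Khintchine bound

$$
\|\boldsymbol v\|_2\le2\,\mathbb E|\langle\boldsymbol\xi,\boldsymbol v\rangle|. \tag{6}
$$

By Eq.(2) and Eq.(6), any $f,f'\in\mathcal F$ satisfy

$$
\begin{aligned}
\frac{A(f)+A(f')}2+\ell(f)-\ell(f')
&\le\tfrac12\,\mathbb E_{\boldsymbol\xi}\big[A(f)+A(f')+|W(f)-W(f')|\big]\\
&\le\tfrac12\,\mathbb E_{\boldsymbol\xi}\big[\sup(A+W)+\sup(A-W)\big].
\end{aligned}
$$

The last expression equals $\mathbb E_{\boldsymbol\xi}\sup(A+W)$, since $-W$ has the same law as $W$. Take the supremum over $f$ and $f'$. ∎

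### A.2 Proof of the Martingale Domination Lemma (Lem.3)

*Proof.* Fix the labels, and let $\mathbb E_k$ denote expectation given $\boldsymbol x_1,\dots,\boldsymbol x_k$. Define

$$
\ell_n(f):=L(f(\boldsymbol x_n),y_n),\qquad U_n:=\mathcal R^L_{y_n}-\ell_n,\qquad W_n(f):=4\mu_{y_n}\langle\boldsymbol\xi_n,\bar f(\boldsymbol x_n)\rangle,
$$

$$
\Psi_k:=\mathbb E_k\sup\Big[\sum_{n\le k}U_n+\sum_{n>k}W_n\Big].
$$

These expectations are finite, because Asm.1(i) for a single point gives $\mathbb E\sup|W_n|\le8b\mu_{y_n}$. At one end, $\Psi_N=\Gamma$. At the other, grouping the summands by class gives

$$
\Psi_0\le\sum_y4\mu_yN_y\,\mathbb E_0\hat{\mathfrak C}_{\mathcal S_y}(\mathcal F)\le4b\sum_y\mu_y\sqrt{N_y}.
$$

Fix $k\ge1$. The function $A:=\sum_{n<k}U_n+\sum_{n>k}W_n$ does not involve $(\boldsymbol x_k,\boldsymbol\xi_k)$. Put

$$
P:=\sup(A/2+\ell_k),\qquad Q:=\sup(A/2-\ell_k),\qquad d_k:=\mathbb E_kQ-\mathbb E_{k-1}Q.
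$$

Then

$$
\begin{aligned}
\Psi_k&\le\mathbb E_k\sup(A/2+\mathcal R^L_{y_k})+\mathbb E_kQ
&&\text{(split } A=A/2+A/2)\\
&\le\mathbb E_{k-1}P+\mathbb E_kQ
&&\text{(Jensen, since } \mathcal R^L_{y_k}=\mathbb E_{\boldsymbol x_k}\ell_k)\\
&=\mathbb E_{k-1}[P+Q]+d_k\\
&\le\mathbb E_{k-1}\sup(A+W_k)+d_k=\Psi_{k-1}+d_k
&&\text{(Lem.2).}
\end{aligned}\tag{7}
$$

Summing over $k$ gives the claimed inequality.

By definition, $d_k$ is a martingale difference. Moreover, $Q-\frac12\sup A\in[-M,0]$, and $\mathbb E_k\sup A$ does not depend on $\boldsymbol x_k$. Hence $d_k$ lies in an interval of length $M$ determined by $\boldsymbol x_1,\dots,\boldsymbol x_{k-1}$. ∎

### A.3 Proof of the Data-Dependent Bound (Thm.1)

*Proof.* Since $L\ge0$ and $N_y\ge N\pi_C$, we have $\sum_yN_y\mathcal R^L_y(f)\ge NC\pi_C\,\mathcal R^L_{\rm bal}(f)$. Thus, for every $f$,

$$
\mathcal R^L_{\rm bal}(f)\le\frac1{C\pi_C}\Big[\widehat{\mathcal R}^L(f)+\frac\Gamma N\Big]. \tag{8}
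$$

By Lem.1 and Lem.3, with probability at least $1-\delta$ given the labels, and hence also unconditionally,

$$
\frac\Gamma N\le M\sqrt{\frac{\log(1/\delta)}{2N}}+\frac{4b}{\sqrt N}\sum_y\mu_y\sqrt{\pi_y}. \tag{9}
$$

Insert Eq.(9) into Eq.(8) and use $1/\sqrt N\le\hat{\mathfrak C}_{\mathcal S}(\mathcal F)/a$. ∎

## Appendix B: Proofs under Weaker Hypotheses

In this appendix, $t:=\sqrt{\log(2/\delta)/(2N)}$.

### B.1 Proof of Prop.1

*Proof.* Fix the labels. Let $\varepsilon_n$ be independent uniform signs, and put $V_n:=2\varepsilon_n\ell_n$ and $B:=\mathbb E_\varepsilon\sup\sum_nV_n$. For every $A:\mathcal F\to\mathbb R$,

$$
\sup(A/2+\ell_n)+\sup(A/2-\ell_n)=\mathbb E_{\varepsilon_n}\sup(A+V_n). \tag{10}
$$

Hence Eq.(7) holds with $V_n$ in place of $W_n$ and Eq.(10) in place of Lem.2. By Lem.1, $\Gamma\le\mathbb E_0B+MNt$ with probability at least $1-\delta/2$.

McDiarmid's inequality [14] concerns a function of $N$ independent variables that changes by at most $c$ when one variable changes. Such a function falls more than $cNt$ below its mean with probability at most $e^{-2Nt^2}=\delta/2$. It applies to $B$ with $c=2M$. Therefore $\Gamma\le B+3MNt$ with probability at least $1-\delta$.

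Now fix such a sample and any constants $\mu_y$ valid on it. By Eq.(10) and Lem.2, replacing one $V_n$ by $W_n$ cannot decrease the expected supremum over the signs. After $N$ replacements,

$$
B\le\mathbb E_{\boldsymbol\xi}\sup\sum_nW_n\le4\sum_y\mu_yN_y\hat{\mathfrak C}_{\mathcal S_y}(\mathcal F).
$$

Eq.(8) now gives Eq.(5). ∎

### B.2 Proof of Prop.2

*Proof.* If all members of $\mathcal F$ agree almost surely, Eq.(9) holds with $b=0$, and Eq.(8) finishes the proof. Otherwise, choose $f,f'\in\mathcal F$ and $c>0$ such that

$$
p:=\mathbb P\big[\|f(\boldsymbol x)-f'(\boldsymbol x)\|_2\ge c\big]>0.
$$

If $t>p/2$, then $C\pi_C\le1$ gives $\Phi(L,\delta)\ge3Mt\ge pM$. The balanced risk is at most $M$, so Eq.(1) holds with constant $1/p$.

If $t\le p/2$, apply Lem.1 to the centered indicators of the event defining $p$. With probability at least $1-\delta/2$, that event occurs for at least $N(p-t)\ge Np/2$ training inputs. Restricting the supremum to $\{f,f'\}$ and using Eq.(6) in dimension $NC$, we obtain

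$$
N\hat{\mathfrak C}_{\mathcal S}(\mathcal F)\ge\frac12\,\mathbb E_{\boldsymbol\xi}\Big|\sum_n\langle\boldsymbol\xi_n,f(\boldsymbol x_n)-f'(\boldsymbol x_n)\rangle\Big|\ge\frac c4\sqrt{\frac{Np}2}.
$$

Thus Asm.1(ii) holds on this event with $a=c\sqrt{p/32}$. Intersecting it with the event of Eq.(9) at level $\delta/2$, and using Eq.(8), gives Eq.(4) with probability at least $1-\delta$. ∎
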